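\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tI}{\widetilde{I}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\on}{^{\otimes n}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\title{Correlation Detection by a Change of Measure:\\
A Short Derivation of the R\'enyi Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi and Tomamichel gave the quantum R\'enyi mutual information an operational
meaning by testing $\rho_{AB}\on$ against all states $\tau_A\on\otimes\sigma_{B^n}$,
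where the systems are finite-dimensional and the support of $\tau_A$ contains that of
$\rho_A$. We give short proofs of their Hoeffding bound and strong converse exponent, and
of their second order expansion for nonzero variance. The main step is a local filter
that reduces the strong converse exponent to Stein's lemma for a tilted state. No
representation theory, pinching, duality relation, G\"artner--Ellis theorem or
differentiability in the R\'enyi order is needed. The strong converse exponent is obtained
at every rate. The Hoeffding formula is obtained at every rate except the R\'enyi mutual
information of order zero, where we show that it is false.
\end{abstract}

\section{Introduction}

Among the many candidates for a quantum R\'enyi mutual information, two are singled out
by the task of detecting correlations~\cite{HT}. Fix a state $\rho_{AB}$ on
finite-dimensional systems and a state $\tau_A$ whose support contains that of $\rho_A$.
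For each $n$, one has to decide between the following possibilities.
\begin{description}
\item[null hypothesis] The systems were prepared in $\rho_{AB}\on$.
\item[alternative hypothesis] They were prepared in $\tau_A\on\otimes\sigma_{B^n}$, and
nothing is known about the state $\sigma_{B^n}$.
\end{description}
Let $\ha_n(x)$ be the least probability of wrongly rejecting the null hypothesis, among
tests that wrongly accept it with probability at most $e^{-x}$ for every $\sigma_{B^n}$.
Hayashi and Tomamichel~\cite{HT} determined the asymptotics of this quantity. The purpose
of this paper is to derive their results by simpler means.

\paragraph{Main Results.}
Let $I_s$ and $\tI_s$ be the Petz and the sandwiched R\'enyi divergence of $\rho_{AB}$
from $\tau_A\otimes\sigma_B$, minimized over $\sigma_B$. We prove the Hoeffding bound and
the strong converse exponent,
\begin{align}
\lim_{n\to\infty}-\frac1n\log\ha_n(nR)
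 &=\sup_{0<s<1}\frac{1-s}{s}\,(I_s-R) &&\text{for } R\neq I_0, \label{eq:main1}\\
\lim_{n\to\infty}-\frac1n\log\big(1-\ha_n(nR)\big)
 &=\sup_{s>1}\frac{s-1}{s}\,(R-\tI_s) &&\text{for all } R. \label{eq:main2}
\end{align}
In~\cite{HT}, Eq.~\eqref{eq:main2} is proved for $0<R<\tI_\infty$.
Eq.~\eqref{eq:main1} is stated there for all $R>0$, but the single rate $R=I_0$ has to be
removed: there the left side is infinite and the right side is finite. Stein's lemma and
the second order expansion of~\cite{HT} come out of the same argument.

The hardest part of~\cite{HT} is achievability in~\eqref{eq:main2}. Our proof of it has
three steps.
\begin{enumerate}
\item By Markov's inequality, a projector on $B^n$ turns a good test against
$(\tau_A\otimes\rho_B)\on$ into a good test against all alternatives. This gives Stein's
lemma.
\item For each $s>1$, a filter acting separately on $A^n$ and $B^n$ turns a Stein test for
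a tilted state $\phi_{AB}$ into a test for $\rho_{AB}$. Its exponents lie on the line
$R\mapsto\frac{s-1}{s}(R-\tI_s)$.
\item Tests can be tensored, so the optimal exponent is convex in $R$. It lies above each
of these lines and touches each of them, and this forces it to be their supremum.
\end{enumerate}
Beyond textbook facts, the paper relies only on data processing, the inequality of
Audenaert \emph{et al.}, and one use of von Neumann's minimax theorem. No asymptotic
theorem on hypothesis testing is assumed, even for simple hypotheses.

\paragraph{Related Work.}
The proof in~\cite{HT} dominates the alternatives by a universal state from Schur--Weyl
duality. For~\eqref{eq:main2} it then pinches with respect to this state and applies the
G\"artner--Ellis theorem. This calls for the additivity of $\tI_s$, obtained from a duality
relation, and for its differentiability in $s$, obtained from a Hessian estimate and the
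implicit function theorem. Both exponents also need a variant of K\"onig's minimax theorem.
We use none of these tools. We do use the fixed-point equation for the minimizer of $\tI_s$
found in~\cite{HT}, and we give a short proof of it. Later, Burri~\cite{Burri} used
universal states to treat the case where both marginals are unknown. Fang and
Hayashi~\cite{FH} obtained regularized formulas for general convex hypotheses, with
additional assumptions in the strong converse regime.

Several of our ingredients are known. Lemma~\ref{lm:spectrum} is a version of Li's one-shot
bounds~\cite{Li}, which are based on the distribution of Nussbaum and Szko\l a~\cite{NS}.
Nagaoka~\cite{Nagaoka} used that distribution for the converse of the Hoeffding bound with
simple hypotheses, and Section~\ref{sc:hopt} adapts his idea. Reducing a convex hypothesis
to its worst element by the minimax theorem is standard~\cite{AJW,FH}. Anshu, Jain and
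Warsi~\cite{AJW} obtained a comparison like that of Step~1, by way of channel coding
theorems.

Change of measure and time sharing are classical tools for strong converse exponents; see
Dueck and K\"orner~\cite{DK}. The quantum change of measure of Mosonyi and
Ogawa~\cite{MOcq} leads to log-Euclidean quantities, which are then converted to sandwiched
ones by pinching; see~\cite{BCRT} for a recent instance. The filter of Step~2 reaches the
sandwiched quantity directly. Tilted states also appear in work on private
communication~\cite{CHT} and on large deviations of moment maps~\cite{FW}. Legendre duality,
combined with interpolation theory, is used for other strong converse exponents
in~\cite{LQZ}.

\paragraph{Outline.}
Section~\ref{sc:pre} collects the tools for a pair of states, and Section~\ref{sc:mi}
describes the minimizers in $I_s$ and $\tI_s$. Section~\ref{sc:prob} sets up the composite
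problem and carries out Step~1. Sections~\ref{sc:hoeffding}, \ref{sc:sc}
and~\ref{sc:second} treat the Hoeffding bound, the strong converse exponent and the second
order expansion.

\section{Notation and Preliminaries}
\label{sc:pre}

Hilbert spaces are finite-dimensional, logarithms are natural, and identity tensor factors
are omitted. We write $\|\cdot\|_p$ for the Schatten norms. The projector onto the
eigenspaces of $L-K$ with nonnegative eigenvalues is $\{L\geq K\}=\{K\leq L\}$. A
\emph{test} is an operator $0\leq Q\leq1$.

\subsection{Divergences and Standard Inequalities}

The Petz divergence~\cite{Petz} and the sandwiched divergence~\cite{MDSFT,WWY} of states
$\rho,\omega$ are
\begin{align}
D_s(\rho\|\omega)&=\frac1{s-1}\log\tr[\rho^s\omega^{1-s}], && 0<s<1,\\
\tD_s(\rho\|\omega)&=\frac1\theta\log\big\|\omega^{-\theta/2}\rho\,\omega^{-\theta/2}\big\|_s,
 && s>1,\quad \theta:=\frac{s-1}{s}.
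\end{align}
The latter is $+\infty$ unless the support of $\omega$ contains that of $\rho$. The symbol
$\theta\in(0,1)$ is always tied to $s>1$ in this way. Both divergences are additive on
tensor products. We quote three results.
\begin{itemize}
\item \emph{Data processing}~\cite{Petz,Beigi,FL}. In the ranges above, neither divergence
increases when the same quantum channel is applied to both arguments.
\item \emph{The inequality of Audenaert et al.}~\cite{Audenaert}. For $L,K\geq0$ and
$0<s<1$, the test $Q=\{L\geq K\}$ satisfies
\begin{equation}
\tr[(1-Q)L]+\tr[QK]\leq\tr[L^sK^{1-s}]. \label{eq:aud}
\end{equation}
\item \emph{Von Neumann's minimax theorem.} If a function on a product of two
finite-dimensional compact convex sets is affine in each argument, then
$\min\max=\max\min$.
\end{itemize}
We also need a form of the gentle measurement lemma~\cite{Winter}.

\begin{lemma}\label{lm:gentle}
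For a state $\rho$, a test $S$ and a projector $G$,
\[
\tr[GSG\rho]\geq\tr[S\rho]-2\sqrt{\tr[(1-G)\rho]}.
\]
\end{lemma}

\begin{proof}
The numbers $\|S^{1/2}\rho^{1/2}\|_2$ and $\|S^{1/2}G\rho^{1/2}\|_2$ lie in $[0,1]$ and
differ by at most $\|(1-G)\rho^{1/2}\|_2$. Their squares differ by at most twice as much.
\end{proof}

\subsection{The Log-Likelihood Ratio}

Let $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\omega=\sum_jq_j|v_j\rangle\langle v_j|$
be spectral decompositions of two states, with $0<p_1\leq p_2\leq\cdots$ and $\omega>0$.
The \emph{log-likelihood ratio} of $(\rho,\omega)$ is the random variable $Z=\log(p_i/q_j)$,
where $(i,j)$ is drawn with probability $p_i|\langle u_i|v_j\rangle|^2$. Expanding in the
two eigenbases gives
\begin{equation}
\E[Z^k]=\tr[\rho(\log\rho-\log\omega)^k]\quad(k=1,2),\qquad
\E\big[e^{(s-1)Z}\big]=\tr[\rho^s\omega^{1-s}]\quad(s>0). \label{eq:moments}
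\end{equation}
The log-likelihood ratio of $(\rho\on,\omega\on)$ is a sum of $n$ independent copies of
$Z$. We denote it by $Z_n$.

\begin{lemma}\label{lm:spectrum}
Let $x\in\mathbb R$.
\begin{enumerate}
\item[(a)] Every test $Q$ satisfies
$\sqrt{\Prob[Z\leq x]}\leq\sqrt{\tr[(1-Q)\rho]}+\sqrt{e^x\tr[Q\omega]}$.
\item[(b)] Some test $S$ satisfies $\tr[S\omega]\leq e^{-x}$ and
$\tr[(1-S)\rho]\leq\Prob[Z<x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the pairs with $p_i\leq e^xq_j$ we have
\[
\sqrt{p_i}\,|\langle u_i|v_j\rangle|\leq\sqrt{p_i}\,|\langle u_i|(1-Q)|v_j\rangle|
+\sqrt{e^xq_j}\,|\langle u_i|Q|v_j\rangle|.
\]
Take $\ell^2$ norms over these pairs and extend the sums on the right to all pairs. The
claim follows from $(1-Q)^2\leq1-Q$ and $Q^2\leq Q$.

(b) The projectors $P_i=\{\omega\leq e^{-x}p_i\}$ increase with $i$. Let $S$ project onto
the span of the vectors $P_iu_i$. Gram--Schmidt orthogonalization, in the order of $i$,
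gives $S=\sum_i|w_i\rangle\langle w_i|$, where $w_i$ is zero or a unit vector in the range
of $P_i$. Hence $\tr[S\omega]\leq\sum_ie^{-x}p_i=e^{-x}$. Since $P_iu_i$ lies in the range
of $S$,
\[
\tr[(1-S)\rho]=\sum_ip_i\|u_i-Su_i\|^2\leq\sum_ip_i\|u_i-P_iu_i\|^2=\Prob[Z<x]. \qedhere
\]
\end{proof}

\section{Generalized R\'enyi Mutual Information}
\label{sc:mi}

\subsection{Definitions}

From now on $\rho=\rho_{AB}$ and $\tau=\tau_A$ are states, and the support of $\tau$
contains that of $\rho_A$. This is also the standing assumption of~\cite{HT}. Put
\begin{equation}
I_s=\min_{\sigma_B}D_s(\rho\|\tau\otimes\sigma_B)\quad(0<s<1),\qquad
\tI_s=\min_{\sigma_B}\tD_s(\rho\|\tau\otimes\sigma_B)\quad(s>1),
\end{equation}
where $\sigma_B$ ranges over states, and
\begin{equation}
I=\tr\big[\rho\big(\log\rho-\log(\tau\otimes\rho_B)\big)\big],\qquad
V=\tr\big[\rho\big(\log\rho-\log(\tau\otimes\rho_B)-I\big)^2\big].
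\end{equation}
For $\tau=\rho_A$, the quantities $I_s$ and $\tI_s$ are the R\'enyi mutual informations.
For maximally mixed $\tau$, they equal $\log\dim A$ minus the R\'enyi conditional entropies.
All theorems below therefore cover both cases.

\emph{In the proofs we assume $\tau>0$ and $\rho_B>0$.} To justify this, restrict $A$ to
the support of $\tau$, which changes nothing. Next, take a channel $\mathcal N$ on $B$ that
acts as the identity on the support of $\rho_B$ and sends every state into that support.
It fixes $\rho_{AB}$, so by data processing $B$ can be restricted to this support without
changing $I_s$ or $\tI_s$. The testing problem is unchanged as well. Indeed, a test for the
restricted problem extends by first applying $\mathcal N\on$, and a test for the original
problem can be compressed to the supports. Neither operation increases an error probability.

\subsection{The Minimizers}

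For $s<1$ the minimizer is explicit, by the quantum Sibson identity~\cite{SW}. Let $\rho^0$
be the support projector of $\rho$, and put $N_s=\tr_A[\tau^{1-s}\rho^s]$ for
$0\leq s\leq1$. This operator is continuous in $s$. It is positive definite, because
$\langle v|N_s|v\rangle=\tr[\rho^s(\tau^{1-s}\otimes|v\rangle\langle v|)]
\geq\lambda_{\min}(\tau)\langle v|\rho_B|v\rangle$. For $0<s\leq1$ put
$\sigma_s=N_s^{1/s}/\tr[N_s^{1/s}]$.

\begin{lemma}\label{lm:petz}
For $0<s<1$ and $n\geq1$,
\begin{equation}
\max_{\sigma_{B^n}}\tr\big[(\rho\on)^s(\tau\on\otimes\sigma_{B^n})^{1-s}\big]
=\|N_s\|_{1/s}^n=e^{-n(1-s)I_s},
\end{equation}
and $\sigma_s\on$ attains the maximum. Moreover,
$I_0:=\lim_{s\to0}I_s=-\log\|N_0\|_\infty$.
\end{lemma}

\begin{proof}
The trace equals $\tr[N_s\on\sigma_{B^n}^{1-s}]$. By H\"older's inequality it is at most
$\|N_s\|_{1/s}^n$, with equality at $\sigma_s\on$. The case $n=1$ identifies $I_s$. Finally,
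$\|N_s\|_{1/s}\to\|N_0\|_\infty$ as $s\to0$.
\end{proof}

For $s>1$ we need only the first-order condition at a minimizer. It says that the tilted
state $\phi$ below has the minimizer as its marginal.

\begin{lemma}\label{lm:tilt}
For each $s>1$ there is a state $\phi=\phi_{AB}$ with $\phi_B>0$ such that
$\omega=\tau\otimes\phi_B$ satisfies $\tD_s(\rho\|\omega)=\tI_s$ and
\begin{equation}
\omega^{-\theta/2}\rho\,\omega^{-\theta/2}=e^{\theta\tI_s}\,\phi^{1-\theta}. \label{eq:tilt}
\end{equation}
\end{lemma}

\begin{proof}
Singular states $\sigma$ on $B$ give infinite divergence. For $\sigma>0$ put
\[
F(\sigma)=e^{\theta\tD_s(\rho\|\tau\otimes\sigma)}
=\big\|\rho^{1/2}(\tau\otimes\sigma)^{-\theta}\rho^{1/2}\big\|_s .
\]
The operator inside the norm has trace at least $\tr[\rho_B\sigma^{-\theta}]$, so $F$
diverges as $\sigma$ approaches a singular state. Hence $F$ has a minimizer $\sigma>0$. Set
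$\omega=\tau\otimes\sigma$, $X=\omega^{-\theta/2}\rho\,\omega^{-\theta/2}$ and
$\phi=X^s/\tr[X^s]$. Then~\eqref{eq:tilt} holds, and it remains to show that $\phi_B=\sigma$.

For Hermitian $H$ on $B$ and real $t$, let $Y_t=\sigma^{\theta/2}e^{-tH}\sigma^{\theta/2}$
and $\sigma(t)=Y_t^{1/\theta}/\tr[Y_t^{1/\theta}]$. Then $\sigma(0)=\sigma$ and
$(\tau\otimes\sigma(t))^{-\theta}=\|Y_t\|_{1/\theta}\,\omega^{-\theta/2}e^{tH}\omega^{-\theta/2}$.
Cyclic permutations of a product preserve its spectrum, so
\[
F(\sigma(t))=\big\|\sigma^{\theta/2}e^{-tH}\sigma^{\theta/2}\big\|_{1/\theta}\;
\big\|X^{1/2}e^{tH}X^{1/2}\big\|_s .
\]
For nonzero $L\geq0$ and $p>1$, the derivative of $\log\|L^{1/2}e^{tH}L^{1/2}\|_p$ at $t=0$
is $\tr[L^pH]/\tr[L^p]$, as one sees by differentiating the trace of the $p$-th power on
the support of $L$. Since $\log F(\sigma(t))$ is minimal at $t=0$, we get
$\tr[\phi_BH]-\tr[\sigma H]=0$ for every $H$.
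\end{proof}

\section{Problem Definition and Finite Blocklength Bounds}
\label{sc:prob}

For a test $Q$ on $A^nB^n$, the two error probabilities are
\begin{equation}
\alpha(Q)=\tr[(1-Q)\rho\on],\qquad
\beta(Q)=\max_{\sigma_{B^n}}\tr[Q(\tau\on\otimes\sigma_{B^n})].
\end{equation}
For $x\in\mathbb R$ we set $\ha_n(x)=\min\{\alpha(Q):\beta(Q)\leq e^{-x}\}$. The maximum
over states $\sigma_{B^n}$ is just a largest eigenvalue:
\begin{equation}
\beta(Q)=\|M(Q)\|_\infty,\qquad M(Q):=\tr_{A^n}[\tau\on Q]\geq0. \label{eq:beta}
\end{equation}
In particular $\beta(Q\otimes Q')=\beta(Q)\beta(Q')$, even though the alternative may be
entangled across the two blocks. Eq.~\eqref{eq:beta} also shows how to make a test work
against all alternatives: cut off the large eigenvalues of $M(Q)$.

\begin{proposition}\label{pr:finite}
Let $Z$ be the log-likelihood ratio of $(\rho,\tau\otimes\rho_B)$. For all $n\geq1$ and
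$x\in\mathbb R$,
\begin{equation}
\Prob[Z_n\leq x-\log n]-\frac2{\sqrt n}\;\leq\;\ha_n(x)\;\leq\;
\Prob[Z_n<x+\log n]+\frac2{\sqrt n}.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lm:spectrum}(a) gives
$\sqrt{\Prob[Z_n\leq x-\log n]}\leq\sqrt{\ha_n(x)}+n^{-1/2}$. Both square roots lie in
$[0,1]$, so the lower bound follows.

For the upper bound, take $S$ from Lemma~\ref{lm:spectrum}(b), applied to $n$ copies with
threshold $x+\log n$. Let $G=\{M(S)\leq e^{-x}\}$, a projector on $B^n$. Then
$M(GSG)=GM(S)G\leq e^{-x}$, so $\beta(GSG)\leq e^{-x}$. Since $1-G\leq e^xM(S)$,
\[
\tr[(1-G)\rho\on]\leq e^x\tr[M(S)\rho_B\on]=e^x\tr[S(\tau\otimes\rho_B)\on]\leq\frac1n .
\]
Lemma~\ref{lm:gentle} now gives $\alpha(GSG)\leq\alpha(S)+2/\sqrt n$.
\end{proof}

Here $\E[Z]=I$ by~\eqref{eq:moments}, so the law of large numbers yields Stein's lemma:
\begin{equation}
\lim_{n\to\infty}\ha_n(nR)=0\quad\text{if }R<I,\qquad
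\lim_{n\to\infty}\ha_n(nR)=1\quad\text{if }R>I. \label{eq:stein}
\end{equation}

\section{Hoeffding Bound}
\label{sc:hoeffding}

\begin{theorem}\label{th:hoeffding}
Let $\rho_{AB}$ and $\tau_A$ be states such that the support of $\tau_A$ contains that of
$\rho_A$. For every real $R\neq I_0$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\ha_n(nR)=\sup_{0<s<1}\frac{1-s}{s}\,(I_s-R).
\label{eq:hoeffding}
\end{equation}
For $R\leq I_0$ we have $\ha_n(nR)=0$ for all $n$.
\end{theorem}

The last statement holds because the test $(\rho^0)\on$ has $\alpha=0$ and
$\beta=\|N_0\|_\infty^n=e^{-nI_0}$. For $R<I_0$, both sides of~\eqref{eq:hoeffding} are
therefore $+\infty$.

The rate $R=I_0$ cannot be included in~\eqref{eq:hoeffding}. If $p_1$ is the least nonzero
eigenvalue of $\rho$, then $\rho^s\geq p_1^s\rho^0$ and $\tau^{1-s}\geq\tau$, so
$N_s\geq p_1^sN_0$. By Lemma~\ref{lm:petz}, this gives
$\frac{1-s}{s}(I_s-I_0)\leq I_0-\log p_1$. The right side of~\eqref{eq:hoeffding} is thus
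finite at $R=I_0$, although the error is zero. This rate can be positive: a maximally
entangled state of two qubits with $\tau=\rho_A$ has $I_0=\log4$.

It remains to prove~\eqref{eq:hoeffding} for $R>I_0$.

\subsection{Proof of Achievability}

Fix $0<s<1$ and $\lambda>0$. By the minimax theorem, \eqref{eq:aud} and
Lemma~\ref{lm:petz},
\begin{align*}
\min_Q\big\{\alpha(Q)+\lambda\beta(Q)\big\}
&=\max_{\sigma_{B^n}}\min_Q\big\{\tr[(1-Q)\rho\on]
 +\lambda\tr[Q(\tau\on\otimes\sigma_{B^n})]\big\}\\
&\leq\lambda^{1-s}e^{-n(1-s)I_s}.
\end{align*}
Choose $\lambda$ so that $\lambda^{-s}e^{-n(1-s)I_s}=e^{-nR}$. The minimizing test then has
$\beta(Q)\leq e^{-nR}$ and $\alpha(Q)\leq\lambda e^{-nR}$. Hence, for every $n$,
\[
\ha_n(nR)\leq\exp\Big(-n\,\frac{1-s}{s}\,(I_s-R)\Big).
\]
Optimizing over $s$ completes this direction. \qed

\subsection{Proof of Optimality}
\label{sc:hopt}

Fix $0<s<1$, put $\omega_s=\tau\otimes\sigma_s$, and let $Z$ be the log-likelihood ratio of
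$(\rho,\omega_s)$. By~\eqref{eq:moments} and Lemma~\ref{lm:petz}, $e^{(1-s)(I_s-Z)}$ is the
density of a probability law $\Prob_s$ with respect to $\Prob$. Let $m_s$ be the mean of $Z$
under $\Prob_s$. The reciprocal of the density has mean one under $\Prob_s$, so Jensen's
inequality gives $m_s\leq I_s$. Define
\[
R_s=(1-s)I_s+sm_s\leq I_s,\qquad E_s=(1-s)(I_s-m_s)=\frac{1-s}{s}\,(I_s-R_s).
\]

Suppose that $R_s<R$, and let $0<3\delta<R-R_s$. By the law of large numbers under
$\Prob_s$,
\[
\Prob[Z_n\leq n(m_s+\delta)]\geq e^{-n(E_s+\delta)}\,
\Prob_s\big[|Z_n-nm_s|\leq n\delta\big]=(1-o(1))\,e^{-n(E_s+\delta)}.
\]
Apply Lemma~\ref{lm:spectrum}(a) with $x=n(m_s+\delta)$ to a test with
$\beta(Q)\leq e^{-nR}$. Since $m_s=R_s-E_s$, the term $e^x\tr[Q\omega_s\on]$ is at most
$e^{-n(E_s+2\delta)}$. Therefore $\ha_n(nR)\geq(1-o(1))e^{-n(E_s+\delta)}$, and letting
$\delta\to0$ gives
\begin{equation}
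\limsup_{n\to\infty}-\frac1n\log\ha_n(nR)\leq E_s
=\frac{1-s}{s}\,(I_s-R)+\frac{1-s}{s}\,(R-R_s). \label{eq:gap}
\end{equation}

We finish by making the last term small. The formula
\[
R_s=-\log\|N_s\|_{1/s}
+s\,\frac{\tr[\rho^s(\log\rho-\log\omega_s)\,\omega_s^{1-s}]}{\|N_s\|_{1/s}}
\]
shows that $R_s$ extends to a continuous function on $(0,1]$. The set
$\{s\in(0,1):R_s<R\}$ is nonempty, because $R_s\leq I_s\to I_0<R$ as $s\to0$. Its supremum
$s_*$ satisfies $s_*=1$ or $R_{s_*}=R$. In both cases the last term of~\eqref{eq:gap} tends
to zero as $s\to s_*$ within the set. \qed

\section{Strong Converse Exponent}
\label{sc:sc}

\begin{theorem}\label{th:sc}
Let $\rho_{AB}$ and $\tau_A$ be states such that the support of $\tau_A$ contains that of
$\rho_A$. For every real $R$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\big(1-\ha_n(nR)\big)=\sup_{s>1}\frac{s-1}{s}\,(R-\tI_s).
\label{eq:sc}
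\end{equation}
\end{theorem}

We first show that the left side is a convex function of $R$. It is then enough to construct
tests at one rate for each $s$, and we never need to know how that rate depends on $s$.

\subsection{Convexity of the Exponent}

\begin{lemma}\label{lm:convex}
The limit $\Gamma(R)$ on the left side of~\eqref{eq:sc} exists for all real $R$. The
function $\Gamma$ is nonnegative, nondecreasing, $1$-Lipschitz and convex, and $\Gamma(0)=0$.
\end{lemma}

\begin{proof}
The function $f_n(x)=-\log(1-\ha_n(x))$ is nonnegative and nondecreasing, and $f_n(0)=0$.
Multiplying a test by $e^{-y}$ shows that $f_n(x+y)\leq f_n(x)+y$ for $y\geq0$. Both
$1-\alpha$ and $\beta$ are multiplicative under tensor products of tests, so
\[
f_{n+m}(x+x')\leq f_n(x)+f_m(x').
\]
Thus $n\mapsto f_n(nR)$ is subadditive, and $\Gamma(R)=\lim_nf_n(nR)/n$ exists by Fekete's
lemma. All properties except convexity pass from $f_n$ to $\Gamma$. Taking $m=n$, $x=nR$ and
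$x'=nR'$ shows that $\Gamma$ is midpoint convex. Being continuous, it is convex.
\end{proof}

\subsection{A Local Filter}

\begin{proposition}\label{pr:filter}
For every $s>1$ there is a rate $J_s$ with $\Gamma(J_s)\leq\theta\,(J_s-\tI_s)$.
\end{proposition}

\begin{proof}
Take $\phi$ and $\omega=\tau\otimes\phi_B$ from Lemma~\ref{lm:tilt}, and put
\[
a=-\tr[\phi_A\log\tau],\quad b=-\tr[\phi_B\log\phi_B],\quad h=-\tr[\phi\log\phi],\quad
J_s=a+b-h.
\]
Then $J_s$ is the quantity $I$ with $\phi$ in place of $\rho$. Fix $\delta>0$. Stein's
lemma~\eqref{eq:stein}, applied to $\phi$, provides tests $S_n$ with
\[
\tr[S_n\phi\on]\to1,\qquad\beta(S_n)\leq e^{-n(J_s-\delta)}.
\]
Consider the projectors
\[
T_A=\{\tau\on\geq e^{-n(a+\delta)}\},\quad T_B=\{\phi_B\on\geq e^{-n(b+\delta)}\},\quad
P=\{\phi\on\leq e^{-n(h-\delta)}\}.
\]
By the law of large numbers, each has probability tending to one in the state $\phi\on$,
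and hence so does $T=T_A\otimes T_B$. Two applications of Lemma~\ref{lm:gentle} give
\begin{equation}
\tr[PTS_nTP\,\phi\on]\to1. \label{eq:typical}
\end{equation}

Our test is $Q_n=e^{-n\delta}KS_nK$, where the filter $K=K_A\otimes K_B$ is defined by
\[
K_A=T_A\big(e^{n(a+\delta)}\tau\on\big)^{-\theta/2},\qquad
K_B=T_B\big(e^{n(b+\delta)}\phi_B\on\big)^{-\theta/2}.
\]
Both factors lie between $0$ and $1$, so $Q_n$ is indeed a test. We have
$K_A\tau\on K_A\leq\tau\on$, because $K_A$ commutes with $\tau\on$. Also
$\tr[K_B\sigma_{B^n}K_B]\leq1$ for every state $\sigma_{B^n}$. Therefore
\[
\beta(Q_n)\leq e^{-n\delta}\beta(S_n)\leq e^{-nJ_s}.
\]

To estimate the acceptance probability, note that
$(\phi\on)^{1-\theta}\geq e^{n\theta(h-\delta)}P\phi\on P$. Together with~\eqref{eq:tilt},
this yields
\begin{equation}
K\rho\on K=e^{-n\theta(a+b+2\delta-\tI_s)}\;T(\phi\on)^{1-\theta}T
\geq e^{-n\theta(J_s-\tI_s+3\delta)}\;TP\phi\on PT .
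\end{equation}
Taking the trace against $e^{-n\delta}S_n$ and using~\eqref{eq:typical}, we find
\[
\tr[Q_n\rho\on]\geq(1-o(1))\,e^{-n\theta(J_s-\tI_s)-4n\delta}.
\]
Hence $\Gamma(J_s)\leq\theta(J_s-\tI_s)+4\delta$, and $\delta>0$ was arbitrary.
\end{proof}

\subsection{Proof of Achievability}

Fix $R$, and let $\Gamma^*(R)$ denote the right side of~\eqref{eq:sc}. We have
$\Gamma^*(R)\geq0$, since $\theta\tI_s\leq\theta\tD_s(\rho\|\tau\otimes\rho_B)\to0$ as
$s\to1$. By Lemma~\ref{lm:convex}, $\Gamma$ has a supporting line at $R$ with a slope
$\kappa\in[0,1]$:
\[
\Gamma(R)+\kappa\,(R'-R)\leq\Gamma(R')\qquad\text{for all }R'.
\]
If $\kappa=0$, then $\Gamma(R)\leq\Gamma(0)=0\leq\Gamma^*(R)$. Otherwise take $0<c<1$, and
choose $s>1$ so that $\theta=c\kappa$. Put $R'=J_s$ and multiply by $c$. Since
$\Gamma\geq0$, Proposition~\ref{pr:filter} gives
\[
c\,\Gamma(R)+\theta\,(J_s-R)\leq\Gamma(J_s)\leq\theta\,(J_s-\tI_s).
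\]
The rate $J_s$ cancels, leaving $c\,\Gamma(R)\leq\theta(R-\tI_s)\leq\Gamma^*(R)$. Now let
$c\to1$. \qed

\subsection{Proof of Optimality}

This direction is the usual data-processing argument~\cite{MO}. Fix $s>1$ and take $\omega$
from Lemma~\ref{lm:tilt}. Let $Q\neq0$ be a test with $\beta(Q)\leq e^{-nR}$. Measuring
$\{Q,1-Q\}$ on $\rho\on$ and $\omega\on$ gives
\[
e^{n(s-1)\tI_s}\geq\tr[Q\rho\on]^s\,\tr[Q\omega\on]^{1-s}\geq(1-\alpha(Q))^s\,e^{n(s-1)R}.
\]
Hence $\Gamma(R)\geq\theta(R-\tI_s)$ for every $s>1$. \qed

\section{Stein's Lemma and Second Order}
\label{sc:second}

Stein's lemma and its strong converse were obtained in~\eqref{eq:stein}.
Proposition~\ref{pr:finite} also gives both directions of the second order refinement.

\begin{theorem}\label{th:second}
Let $\rho_{AB}$ and $\tau_A$ be states such that the support of $\tau_A$ contains that of
$\rho_A$, and let $\Phi$ be the standard normal distribution function. If $V>0$, then for
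every real $r$,
\begin{equation}
\lim_{n\to\infty}\ha_n\big(nI+\sqrt n\,r\big)=\Phi\big(r/\sqrt V\big).
\end{equation}
If $V=0$, the limit is $0$ for $r<0$ and $1$ for $r>0$.
\end{theorem}

\begin{proof}
By~\eqref{eq:moments}, the variable $Z$ in Proposition~\ref{pr:finite} has mean $I$ and
variance $V$. Take $x=nI+\sqrt n\,r$ there. If $V>0$, both bounds converge to
$\Phi(r/\sqrt V)$ by the central limit theorem, because $\log n=o(\sqrt n)$. If $V=0$, then
$Z_n=nI$ almost surely, and both bounds converge to the stated value.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{HT} M.~Hayashi and M.~Tomamichel, Correlation detection and an operational
interpretation of the R\'enyi mutual information, J. Math. Phys. \textbf{57}, 102201 (2016),
arXiv:1408.6894.

\bibitem{Burri} L.~Burri, Doubly minimized Petz and sandwiched R\'enyi mutual information:
Operational interpretation from binary quantum state discrimination, arXiv:2406.03213.

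\bibitem{FH} K.~Fang and M.~Hayashi, Error exponents of quantum state discrimination with
composite correlated hypotheses, arXiv:2508.12901.

\bibitem{Li} K.~Li, Second-order asymptotics for quantum hypothesis testing, Ann. Statist.
\textbf{42}, 171 (2014).

\bibitem{NS} M.~Nussbaum and A.~Szko\l a, The Chernoff lower bound for symmetric quantum
hypothesis testing, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{Nagaoka} H.~Nagaoka, The converse part of the theorem for quantum Hoeffding bound,
arXiv:quant-ph/0611289.

\bibitem{AJW} A.~Anshu, R.~Jain and N.~A.~Warsi, A hypothesis testing approach for
communication over entanglement assisted compound quantum channel, arXiv:1706.08286.

\bibitem{DK} G.~Dueck and J.~K\"orner, Reliability function of a discrete memoryless channel
at rates above capacity, IEEE Trans. Inf. Theory \textbf{25}, 82 (1979).

\bibitem{MOcq} M.~Mosonyi and T.~Ogawa, Strong converse exponent for classical-quantum
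channel coding, Commun. Math. Phys. \textbf{355}, 373 (2017), arXiv:1409.3562.

\bibitem{BCRT} M.~Berta, H.-C.~Cheng, R.~Rubboli and M.~Tomamichel, Strong converse exponent
of quantum state merging, arXiv:2608.27202.

\bibitem{CHT} H.-C.~Cheng, C.~Hirche and M.~Tomamichel, The exact strong converse exponent
for private communication over quantum channels, arXiv:2609.38144.

\bibitem{FW} C.~Franks and M.~Walter, Minimal length in an orbit closure as a semiclassical
limit, arXiv:2004.14872.

\bibitem{LQZ} S.-B.~Li, H.~Qiu and X.~Zhang, Strong converse exponents of quantum soft
covering and privacy amplification, arXiv:2608.16452.

\bibitem{Petz} D.~Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys.
\textbf{23}, 57 (1986).

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, On
quantum R\'enyi entropies: A new generalization and some properties, J. Math. Phys.
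\textbf{54}, 122203 (2013).

\bibitem{WWY} M.~M.~Wilde, A.~Winter and D.~Yang, Strong converse for the classical capacity
of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,
Commun. Math. Phys. \textbf{331}, 593 (2014).

\bibitem{Beigi} S.~Beigi, Sandwiched R\'enyi divergence satisfies data processing
inequality, J. Math. Phys. \textbf{54}, 122202 (2013).

\bibitem{FL} R.~L.~Frank and E.~H.~Lieb, Monotonicity of a relative R\'enyi entropy, J. Math.
Phys. \textbf{54}, 122201 (2013).

\bibitem{Audenaert} K.~M.~R.~Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan,
Ll.~Masanes, A.~Ac\'in and F.~Verstraete, Discriminating states: The quantum Chernoff bound,
Phys. Rev. Lett. \textbf{98}, 160501 (2007).

\bibitem{Winter} A.~Winter, Coding theorem and strong converse for quantum channels, IEEE
Trans. Inf. Theory \textbf{45}, 2481 (1999).

\bibitem{SW} N.~Sharma and N.~A.~Warsi, Fundamental bound on the reliability of quantum
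information transmission, Phys. Rev. Lett. \textbf{110}, 080501 (2013).

\bibitem{MO} M.~Mosonyi and T.~Ogawa, Quantum hypothesis testing and the operational
interpretation of the quantum R\'enyi relative entropies, Commun. Math. Phys. \textbf{334},
1617 (2015), arXiv:1309.3228.

\end{thebibliography}
\end{document}
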